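# What Is DR-SAC Robust To? The Exact Uncertainty Set of KL-Robust Bellman Operators with Generated Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Soft Actor-Critic (DR-SAC) is designed to protect a policy against a Kullback–Leibler (KL) ball of transition laws with radius $\delta$. Its implementation evaluates the robust Bellman operator on only $m$ generated next states, using a learned dual function. In this work, we determine which transition laws the resulting operator protects against, for every $m\ge2$ and every generative model. Its mean is the exact Bellman operator of a smaller uncertainty set, whose members arise by selecting one of the $m$ samples. Among such laws, the set contains all those with divergence at most $\kappa_m\delta$ and none with divergence above $\lambda_m\delta$, where
$$\kappa_m=1-\frac{m-1}{m\log m},\qquad \lambda_m=\frac1{m\log\frac m{m-1}}.$$
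Both constants are optimal. The main tool is a sharp reverse data-processing inequality for importance resampling. We also show that solving the dual problem exactly on each batch is less robust than learning it. The exact solver needs $\Theta(m\log m/\delta)$ samples to recover half of the protection that the learned dual obtains from $m$.

## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) evaluates a policy under the least favorable transition model in an uncertainty set. This set tells the user which changes of the environment have been accounted for. KL balls are a common choice, because the worst case reduces to a maximization over one scalar dual variable (Iyengar, 2005; Nilim & El Ghaoui, 2005; Hu & Hong, 2013).

DR-SAC (Cui et al., 2026) brings this formulation to offline continuous control through two steps. First, a learned function $g(s,a)$ replaces the separate scalar optimizations. Second, the nominal expectation is replaced by an average over $m$ next states drawn from a generative model. With exact expectations and an unrestricted function class, the first step changes nothing, by an interchange of optimization and integration.

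However, the two steps interact. A function of $(s,a)$ serves all batches generated at that pair, whereas a scalar solver adapts to each batch. The two methods therefore define different operators, and neither is the operator of the KL ball. Cui et al. call them *DR-SAC-Functional* and *DR-SAC-Accurate*, and report that the supposedly approximate one is sometimes the more robust. This leads to our question: *with $m$ generated samples, which uncertainty set does each method actually use?*

The main contributions of this work are:

- **Exact Uncertainty Sets.** Both mean operators belong to rectangular robust MDPs in which an adversary selects one of the generated states. The accurate operator limits the adversary's information cost on every batch. The functional operator limits it only on average (Proposition 3.3).

- **Sharp Comparison with the KL Ball.** Within the selectable laws, the functional set lies between the KL balls of radii $\kappa_m\delta$ and $\lambda_m\delta$, and both constants are optimal (Theorems 3.4 and 3.5). The resulting value bounds have no additive error. They need no lower bound on transition probabilities or on the dual variable.

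- **The Benefit of a Learned Dual.** The accurate set admits no such inner ball, of any positive radius. It needs a factor $\Theta(\log m/\delta)$ more samples to recover half of the functional set (Theorem 4.1).

### 1.1 Related Works

**Sample-Based Robust Objectives.** Levy et al. (2020) bound the bias of solving a robust problem separately on each mini-batch. They treat CVaR and $\chi^2$ objectives, and general divergences when the quantile function is Lipschitz. They also trace the sign of the bias to an exchange of optimization and expectation. In DR-RL, the bias can be removed by multilevel Monte Carlo with random batch sizes (Liu et al., 2022). Huang et al. (2026) use per-batch targets with a diffusion model and account for their bias in an error bound. We keep $m$ fixed and identify the robust problem that is solved without bias.

**Learned Dual Variables.** Functional dual optimization was used for total variation sets by Panaganti et al. (2022), before its use in DR-SAC. Kim & Sreenath (2026) also learn a KL dual variable from $m$ sampled successors. These works view the learned function as an approximation of the pointwise optimizer.

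**Selecting One of $m$ Samples.** Border (1991) characterized the selectable laws in the context of auctions. The optimality of softmax choice under an information cost is classical (see Matějka & McKay, 2015). Softmax selection is also known as importance resampling, or soft best-of-$m$ sampling (Verdun et al., 2025). For hard best-of-$m$, the divergence of the output is at most $\log m-(m-1)/m$ (Beirami et al., 2024).

The closest result to our Theorem 3.4 is due to Phan et al. (2026). They show that the divergence of the resampled law is at most the expected divergence of the weights from uniform. They also give a lower bound estimated from auxiliary samples. We improve the constant in their upper bound from $1$ to its optimal value $\lambda_m$, and prove a converse with optimal constant $\kappa_m$. To our knowledge, no multiplicative converse was known, and this is the direction that a robustness guarantee requires.

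## 2 Formulation

### 2.1 Notation and Basics of Robust Soft Values

The state space $\mathcal S$ is standard Borel and may be continuous. As in the theory of Cui et al. (2026), the action space $\mathcal A$ is finite. The mean reward is $R(s,a)\in[0,R_{\max}]$, the discount factor is $\gamma\in[0,1)$, and the entropy temperature is $\alpha\ge0$. All functions, policies and kernels are measurable. Under a transition kernel $P$, a stationary policy $\pi$ has soft value
$$V^\pi_P(s)=\mathbb E\Big[\sum_{t\ge1}\gamma^{t-1}\big(R(s_t,a_t)+\alpha\mathcal H(\pi(s_t))\big)\,\Big|\,s_1=s\Big]\in[0,V_{\max}],$$
where $\mathcal H$ is the entropy and $V_{\max}=(R_{\max}+\alpha\log|\mathcal A|)/(1-\gamma)$.

Given sets of laws $\mathcal U=(\mathcal U_{s,a})$, let $V^\pi_{\mathcal U}$ be the infimum of $V^\pi_P$ over kernels with $P_{s,a}\in\mathcal U_{s,a}$ for all $(s,a)$. Let $V^\star_{\mathcal U}=\sup_\pi V^\pi_{\mathcal U}$.

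We write $p_{s,a}$ for the law sampled by the generative model, and center all uncertainty sets at it. We drop the index $(s,a)$ when it is fixed. The KL ball is $\mathcal P(\delta)=\{q:D_{\rm KL}(q\|p)\le\delta\}$.

### 2.2 Bellman Operators with Generated Samples

Let $X=(X_1,\dots,X_m)$ be independent draws from $p$. For bounded $V$, the empirical dual objective of DR-SAC is
$$f_X(\beta)=-\beta\log\Big(\frac1m\sum_{i=1}^m e^{-V(X_i)/\beta}\Big)-\beta\delta,\qquad f_X(0)=\min_iV(X_i).$$
A dual variable shared across batches and one optimized on each batch give, respectively, the mean targets
$$\rho^{\rm fun}_m(V)=\sup_{\beta\ge0}\mathbb E f_X(\beta),\qquad \rho^{\rm acc}_m(V)=\mathbb E\sup_{\beta\ge0}f_X(\beta).$$
The *functional operator* is
$$\mathcal T^\pi_{\rm fun}Q(s,a)=R(s,a)+\gamma\rho^{\rm fun}_m(V),\qquad V(s')=\mathbb E_{a'\sim\pi}Q(s',a')+\alpha\mathcal H(\pi(s')),$$
where $\rho^{\rm fun}_m$ is computed under $p_{s,a}$. The *accurate operator* $\mathcal T^\pi_{\rm acc}$ uses $\rho^{\rm acc}_m$ instead.

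DR-SAC takes a few gradient steps on the current batch before evaluating its target. Appendix A.1 shows that, for a tabular dual variable and small steps, the mean target of this procedure converges to $\rho^{\rm fun}_m$.

## 3 Analysis: The Uncertainty Set of DR-SAC

We first give both operators a primal form. We then compare the functional uncertainty set with the KL ball and transfer the comparison to policies.

**Assumption 3.1.** The batch size and radius satisfy $m\ge2$ and $0<\delta<\log m$.

*Remark 3.2.* For $\delta\ge\log m$, the function $f_X$ is nonincreasing. Both mean targets then equal $\mathbb E\min_iV(X_i)$, and the radius has no further effect.

### 3.1 Primal Formulation via Selection Rules

A *selection rule* $w$ maps the batch $X$ to a probability vector $(w_1,\dots,w_m)$. Its *output law* $q_w$ is the law of $X_I$, where $I$ is drawn from $w(X)$. This law has density
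$$r_w(x)=\sum_{i=1}^m\mathbb E[w_i(X)\mid X_i=x]\in[0,m]\tag{1}$$
with respect to $p$. The cost of a weight vector and the mean cost of a rule are
$$c(w)=\sum_iw_i\log(mw_i)\in[0,\log m],\qquad C(w)=\mathbb E\,c(w(X)).$$
We define three nested sets:
$$\mathcal U^{\rm acc}_m=\{q_w:c(w(X))\le\delta\text{ a.s.}\}\ \subseteq\ \mathcal U^{\rm fun}_m=\{q_w:C(w)\le\delta\}\ \subseteq\ \mathcal B_m=\{q_w:w\text{ any rule}\}.$$
By the theorem of Border (1991), the set of selectable laws has the explicit form
$$\mathcal B_m=\big\{q:\ q(A)\le1-(1-p(A))^m\ \text{ for all measurable }A\big\}.\tag{2}$$
Thus the only restriction is that an event cannot be selected more often than it appears in the batch.

**Proposition 3.3 (Primal Formulation).** *For every bounded $V$,*
$$\rho^{\rm fun}_m(V)=\min_{q\in\mathcal U^{\rm fun}_m}\mathbb E_qV,\qquad \rho^{\rm acc}_m(V)=\min_{q\in\mathcal U^{\rm acc}_m}\mathbb E_qV,\qquad \mathbb E\min_iV(X_i)=\min_{q\in\mathcal B_m}\mathbb E_qV.$$
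*In each case, a law $q$ belongs to the set if and only if $\mathbb E_qV$ is at least the corresponding left-hand side for all bounded $V$.*

Appendix B.1 contains the proof. The last identity shows that the restriction to $\mathcal B_m$ is not specific to DR-SAC. No target that is a weighted average of the $m$ sampled values can have mean at most $\mathbb E_qV$ for all $V$ when $q\notin\mathcal B_m$.

**Key Challenge.** The set $\mathcal U^{\rm fun}_m$ constrains the cost of a rule, while the user cares about the divergence of its output. Data processing gives $D_{\rm KL}(q_w\|p)\le C(w)$, which bounds the set from outside. A robustness guarantee needs the reverse direction, and this fails for general rules. For example, with $m=2$ and three equally likely states, selecting the winner of rock–paper–scissors has positive cost and output law $p$.

### 3.2 Sharp Comparison with the KL Ball

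Call a rule *proportional* if $w_i=W(X_i)/\sum_jW(X_j)$ for some $W:\mathcal S\to(0,\infty)$. For these rules, data processing can be reversed.

**Theorem 3.4 (Sharp Data Processing for Selection).** *Let $m\ge2$ and let $p$ be any law. Every proportional rule satisfies*
$$\kappa_m\,C(w)\ \le\ D_{\rm KL}(q_w\|p)\ \le\ \lambda_m\,C(w).$$
*The upper bound holds for every selection rule. For each $m$ and each atomless $p$, both constants are optimal among proportional rules.*

No bound or moment condition on $W$ is needed. The proof, in Appendix B.2, realizes the selection as a race of exponential clocks. It bounds the conditional entropy of the winning time in two ways, and a convex combination of the two bounds gives $\kappa_m$.

Proportional rules can approximate every selectable law on any finite partition. This leads to our main result.

**Theorem 3.5 (Uncertainty Set of DR-SAC).** *For every law $p$,*
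$$\boxed{\ \mathcal B_m\cap\mathcal P(\kappa_m\delta)\ \subseteq\ \mathcal U^{\rm fun}_m\ \subseteq\ \mathcal B_m\cap\mathcal P(\lambda_m\delta).\ }$$
*If $p$ is atomless, then for every $\delta\in(0,\log m)$ the first inclusion fails with any constant larger than $\kappa_m$. The second fails, for some $\delta$, with any constant smaller than $\lambda_m$.*

The proof is in Appendix B.3. The theorem gives a calibration rule. To cover all selectable laws within divergence $\delta_0<\kappa_m\log m$, one should run the functional operator with radius $\delta_0/\kappa_m$. For an atomless model, no smaller radius suffices.

### 3.3 Guarantees for the Robust Policy

Let $\mathcal U^{\rm in}$ and $\mathcal U^{\rm out}$ denote the inner and outer sets of Theorem 3.5, formed at every state–action pair.

**Theorem 3.6 (Robust Value Guarantees).** *The operators $\mathcal T^\pi_{\rm fun}$ and $\mathcal T^\pi_{\rm acc}$ are $\gamma$-contractions. Let $V^\pi_{\rm fun}$ and $V^\pi_{\rm acc}$ be the soft values of their fixed points.*

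1. *For every policy $\pi$,*
$$V^\pi_{\mathcal P(\delta)}\le V^\pi_{\mathcal U^{\rm out}}\le V^\pi_{\rm fun}\le\min\big\{V^\pi_{\mathcal U^{\rm in}},\,V^\pi_{\rm acc}\big\}.$$
2. *Some policy $\hat\pi$ maximizes $V^\pi_{\rm fun}$ at every state. It satisfies $V^{\hat\pi}_{\mathcal U^{\rm in}}\ge V^\star_{\mathcal U^{\rm out}}\ge V^\star_{\mathcal P(\delta)}$.*
3. *Let $P$ be any kernel with $P_{s,a}\in\mathcal P_{s,a}(\kappa_m\delta)$ and $dP_{s,a}/dp_{s,a}\le\Lambda$ for all $(s,a)$. Then, for every $\pi$,*
$$V^\pi_P\ \ge\ V^\pi_{\rm fun}-\frac{\gamma V_{\max}}{1-\gamma}\Big(1-\frac1\Lambda\Big)^{m-1}.$$

See Appendix B.4 for the proof. Part 3 covers laws that need not be selectable, with an error exponentially small in $m$.

*Remark 3.7.* Using any fixed bounded dual function $g\ge0$ can only decrease the mean operator, and hence its fixed point. That fixed point remains a lower bound on the return under every kernel in $\mathcal U^{\rm in}$, however poorly $g$ is trained.

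## 4 Comparison with the Accurate Operator

### 4.1 Sample Efficiency

We now measure how much robustness is lost by solving the dual on each batch. Keep $\delta$ fixed, and let $M^\star$ be the smallest batch size $M$ such that
$$\tfrac12p+\tfrac12\,\mathcal U^{\rm fun}_m\subseteq\mathcal U^{\rm acc}_M.$$
By Proposition 3.3, this inclusion says that the accurate operator applies at least half of the functional operator's robustness penalty:
$$\mathbb E_pV-\rho^{\rm acc}_M(V)\ \ge\ \tfrac12\big(\mathbb E_pV-\rho^{\rm fun}_m(V)\big)\quad\text{for all bounded }V.\tag{3}$$

**Theorem 4.1 (Cost of Solving the Dual on Each Batch).** *Let $p$ be atomless.*

1. *There is no $\eta>0$ for which $\mathcal B_m\cap\mathcal P(\eta)\subseteq\mathcal U^{\rm acc}_m$.*
2. *The batch size $M^\star$ satisfies*
$$\frac{\kappa_m}{4}\cdot\frac{m\log m}{\delta}\ \le\ M^\star\ \le\ m\Big\lceil\frac{\log m}{\delta}\Big\rceil.$$

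*The upper bound on $M^\star$ holds for every $p$.*

The proof is in Appendix B.5. A shared dual variable lets the adversary save its budget on uneventful batches and spend it on those that contain a rare bad state. A per-batch solver forbids this transfer.

### 4.2 An Example with Rare Failures

Consider a system with one action. It earns reward $1$ while working, and with probability $t$ per step it enters an absorbing state with reward $0$. Its robust value is $1/(1-\gamma+\gamma\bar t)$, where $\bar t$ is the largest failure probability in the uncertainty set.

Consider the rule that selects a failure whenever one appears and is uniform otherwise. Its mean cost is at most $mt\log m$. For small $t$, the functional set therefore attains the limit in (2), namely $\bar t=1-(1-t)^m=mt+O(t^2)$.

For the accurate set, a batch with exactly one failure can give it weight at most $y$, where $y\in(1/m,1)$ solves
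$$y\log(my)+(1-y)\log\frac{m(1-y)}{m-1}=\delta.$$
Hence $\bar t=myt+O(t^2)$. Table 1 evaluates these formulas at $\delta=0.2$, the radius that Cui et al. use for *Reacher* and *HalfCheetah*.

**Table 1.** Optimal constants, and the inflation $\bar t/t$ of a rare failure as $t\to0$.

| $m$ | $\kappa_m$ | $\lambda_m$ | Functional inflation | Accurate inflation |
|---|---|---|---|---|
| 2 | 0.279 | 0.721 | 2 | 1.6 |
| 10 | 0.609 | 0.949 | 10 | 3.3 |
| 100 | 0.785 | 0.995 | 100 | 12.2 |
| 1000 | 0.855 | 0.9995 | 1000 | 62.8 |

## 5 Conclusions

We identified the robust MDP behind the functional operator of DR-SAC at every finite batch size. Its uncertainty set is the selectable part of the KL ball, up to the optimal radius factors $\kappa_m$ and $\lambda_m$. The learned dual function was introduced to save computation, but it also enlarges the uncertainty set, by an amount worth a factor $\Theta(\log m/\delta)$ in generated samples.

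# Appendix

## A Discussion

### A.1 Gradient Steps on the Current Batch

Fix a state–action pair and a target function $V$ with values in $[0,V_{\max}]$. Let $B=V_{\max}/\delta$, and let $f_1,\dots,f_n$ be the dual objectives of independent batches. Start from $g_0\in[0,B]$. Obtain $g_k$ from $g_{k-1}$ by $N$ gradient ascent steps on $f_k$, each of size $\eta$ and projected onto $[0,B]$. The $k$-th target is $f_k(g_k)$.

**Proposition A.1 (Mean Target of the Learned Dual).** *For $\eta=B/(N\sqrt n\log m)$,*
$$\Big|\mathbb E\,\frac1n\sum_{k=1}^nf_k(g_k)-\rho^{\rm fun}_m(V)\Big|\le\frac{2V_{\max}\log m}{\delta\sqrt n}.$$

The proof is in Appendix B.6.

### A.2 Scope of the Results

Our results concern mean operators centered at the generative model. The error of that model and the approximation error of the critic are separate matters. A dual network trained to optimality at every point of each mini-batch would reproduce the accurate operator, so the functional operator describes a dual that changes slowly across batches. Theorem 4.1 is consistent with the ablation of Cui et al. (2026), but we do not claim that it is the only cause of their observation.

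### A.3 Soft Best-of-$m$ Sampling

Take $-V$ to be a bounded reward. By Theorem 3.5, the softmax rule $w^{\beta^\star}$ of Appendix B.1 has divergence at most $\lambda_m\delta$. It also earns at least as much reward as *every* way of selecting among $m$ samples whose output has divergence at most $\kappa_m\delta$. Soft best-of-$m$, including its zero-temperature limit, is thus optimal among selection rules up to a factor $\lambda_m/\kappa_m$ in divergence.

## B Proofs

Throughout, $\phi(x)=x\log x-x+1\ge0$, so that $D_{\rm KL}(q_w\|p)=\mathbb E_p\phi(r_w)$.

### B.1 Proof of Proposition 3.3

The Gibbs variational formula gives
$$f_X(\beta)=\min_w\Big\{\sum_iw_iV(X_i)+\beta\big(c(w)-\delta\big)\Big\},\tag{4}$$
where $w$ ranges over probability vectors. For $\beta>0$, the minimizer is $w_i^\beta\propto e^{-V(X_i)/\beta}$. Let $w^0$ be its limit as $\beta\downarrow0$, which is uniform on the minimizing indices. Then $f_X$ is concave and continuously differentiable on $[0,\infty)$, with
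$$f_X'(\beta)=c(w^\beta)-\delta.\tag{5}$$
In particular, $c(w^\beta)$ is continuous and nonincreasing in $\beta$. It tends to $0$ as $\beta\to\infty$.

**The three identities.** If $C(w)\le\delta$, then (4) gives $\mathbb Ef_X(\beta)\le\mathbb E_{q_w}V$ for every $\beta$. Let $\beta^\star=\min\{\beta\ge0:C(w^\beta)\le\delta\}$. By continuity, $\beta^\star(C(w^{\beta^\star})-\delta)=0$. So equality holds for $\beta^\star$ and $w^{\beta^\star}$, which proves the first identity.

The second follows by the same argument on each batch, with $\beta^\star(X)=\min\{\beta\ge0:c(w^\beta(X))\le\delta\}$. This choice is measurable, since $\{\beta^\star(X)\le b\}=\{c(w^b(X))\le\delta\}$. For the same reason, both choices of $\beta^\star$ are measurable in $(s,a)$. The minimum in the third identity is attained by $w^0$.

**Membership.** Let $\mathcal U$ be one of the three sets. Its defining rules form a bounded, closed, convex subset of $L^2(p^{\otimes m};\mathbb R^m)$, which is weakly compact. The map $w\mapsto r_w$ is bounded and linear. Hence the densities of the laws in $\mathcal U$ form a closed convex subset of $L^2(p)$.

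Suppose that $\mathbb E_qV\ge\min_{q'\in\mathcal U}\mathbb E_{q'}V$ for all bounded $V$. Taking $V=-\mathbf 1_A$ gives $q(A)\le mp(A)$, so $q$ has a density bounded by $m$. If $q\notin\mathcal U$, strict separation gives $V\in L^2(p)$ with $\mathbb E_qV<\min_{q'\in\mathcal U}\mathbb E_{q'}V$. All densities involved are bounded by $m$, so a sufficiently high truncation of $V$ satisfies the same strict inequality. This is a contradiction. The other implication is immediate. $\square$

### B.2 Proof of Theorem 3.4

We begin with an entropy inequality. Its proof uses the classical expression of entropy through the hazard rate (McFadden, 1965).

**Lemma B.1.** *Let $T$ have a density $f$ that is a finite mixture of exponential densities, and let $\ell=-f'/f$. Then*
$$\mathbb E[T\ell(T)]=1,\qquad 1+\mathbb E\log f(T)\le\mathbb E[T\ell(T)\log\ell(T)].$$

*Proof.* Let $\bar F(t)=\mathbb P(T>t)$ and $h=f/\bar F$. Both $h$ and $\ell$ lie between the smallest and largest rates of the mixture. Hence all integrals below converge and all boundary terms vanish.

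The first identity is $\int_0^\infty-tf'(t)\,dt=1$. Since $h'/h=h-\ell$, integration by parts gives
$$\mathbb E[T\ell\log h]=\int_0^\infty f\cdot\big(\log h+t(h-\ell)\big)\,dt=\mathbb E\log h+\mathbb E[T(h-\ell)].$$
The pointwise inequality $\ell\log\ell\ge\ell\log h+\ell-h$ now yields $\mathbb E[T\ell\log\ell]\ge\mathbb E\log h$. Finally, $\bar F(T)$ is uniform on $(0,1)$, so $\mathbb E\log h=\mathbb E\log f+1$. $\square$

*Proof of Theorem 3.4.* If a sequence of rules converges almost surely, then the densities (1) converge in $L^1(p)$ and stay bounded by $m$. Hence both the mean costs and the divergences converge. By pointwise approximation of $W$, it suffices to prove the lower bound when $W$ takes finitely many positive values.

**Step 1: An exponential race.** We use the standard representation of proportional selection by exponential clocks, as in Li & El Gamal (2018). Let $\mu$ be the law of $W_i=W(X_i)$, and let $\Sigma=\sum_iW_i$. Given $X$, start independent exponential clocks with rates $W_1,\dots,W_m$. Let $I$ be the first clock to ring, let $T$ be its time, and set $Z=W_I$.

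Then $\mathbb P(I=i\mid X)=W_i/\Sigma$. Given $(X,I)$, the time $T$ is exponential with rate $\Sigma$. The density $r_w(x)$ depends only on $W(x)$, and we write it as $r(W(x))$. Thus
$$K:=D_{\rm KL}(q_w\|p)=\mathbb E\log r(Z),\qquad C(w)=\log m-H,\qquad H:=\mathbb E\log(\Sigma/Z).$$
With $L(t)=\sum_z\mu(z)e^{-zt}$, the joint law of $(Z,T)$ is
$$\mathbb P(Z=z,\ T\in dt)=m\,\mu(z)\,ze^{-zt}L(t)^{m-1}\,dt.\tag{6}$$
Given $Z=z$, the time $T$ therefore has density
$$f_z(t)=\frac{m\,ze^{-zt}L(t)^{m-1}}{r(z)}.$$
This is a finite mixture of exponential densities, and
$$-\frac{f_z'(t)}{f_z(t)}=z+\sigma(t),\qquad \sigma(t):=-(m-1)\frac{L'(t)}{L(t)}>0.$$

We need three identities.

- Since $\mathbb P(T>t)=L(t)^m$, we have $\mathbb E\log L(T)=-1/m$.
- By the first part of Lemma B.1, $b:=\mathbb E[T\sigma(T)]=1-\mathbb E[TZ]$.
- By (6), $\mathbb E[1/Z\mid T]=-L(T)/L'(T)$. Consequently,
$$\mathbb E\big[\sigma(T)/Z\,\big|\,T\big]=m-1.\tag{7}$$

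Define $J=1+\mathbb E\log(f_Z(T)/Z)$. Substituting the formula for $f_z$ and using the first two identities gives
$$J=\log m-\frac{m-1}m+b-K=\kappa_m\log m+b-K.\tag{8}$$

**Step 2: First bound on $J$.** Given $(X,I)$, the density of $T$ is $\Sigma e^{-\Sigma t}$. Nonnegativity of the KL divergence gives $\mathbb E[\log f_Z(T)\mid X,I]\le\log\Sigma-1$. Hence
$$J\le H.\tag{9}$$

**Step 3: Second bound on $J$.** Apply Lemma B.1 conditionally on $Z$, and subtract $\log Z$ from both sides. Since $\mathbb E[T(Z+\sigma(T))\mid Z]=1$, we obtain
$$J\le\mathbb E\Big[T\big(Z+\sigma(T)\big)\log\Big(1+\frac{\sigma(T)}Z\Big)\Big]=\mathbb E\Big[T\sigma(T)\,G\Big(\frac{\sigma(T)}Z\Big)\Big],$$
where
$$G(y)=\frac{(1+y)\log(1+y)}y=\int_0^1\frac{1+y}{1+uy}\,du.$$
The integrand has derivative $(1-u)/(1+uy)^2$ in $y$, which is nonincreasing. So $G$ is concave. By Jensen's inequality conditionally on $T$, together with (7),
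$$J\le b\,G(m-1)=b\,\frac{m\log m}{m-1}=\frac b{1-\kappa_m}.\tag{10}$$

**Step 4: Combining the bounds.** We have $0<\kappa_m<1$. Adding $\kappa_m$ times (9) to $1-\kappa_m$ times (10) gives $J\le\kappa_mH+b$. Substituting (8) cancels $b$ and leaves
$$K\ge\kappa_m(\log m-H)=\kappa_mC(w).$$

**Step 5: The upper bound.** Now let $w$ be any rule, and write $q=q_w$. The cost $C(w)$ is the divergence of the law of $(I,X)$ from $\mathrm{Unif}\{1,\dots,m\}\otimes p^{\otimes m}$.

Let $Y=(X_I,X_{I+1},\dots,X_{I+m-1})$, with indices taken modulo $m$. Under the reference law, $Y$ has law $p^{\otimes m}$. Under the actual law, its marginals satisfy $q_1=q$ and $\sum_jq_j=mp$. Data processing, superadditivity of divergence from a product law, and convexity give
$$C(w)\ge\sum_{j=1}^mD_{\rm KL}(q_j\|p)\ge D_{\rm KL}(q\|p)+(m-1)D_{\rm KL}\Big(\frac{mp-q}{m-1}\,\Big\|\,p\Big)=\mathbb E_p\psi(r_w),$$
where $\psi(x)=x\log x+(m-x)\log\frac{m-x}{m-1}$.

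It remains to show that $\Delta=\psi-\phi/\lambda_m$ is nonnegative on $[0,m]$. We have
$$\Delta(0)=\Delta(1)=\Delta'(1)=0,\qquad x\Delta''(x)=\frac m{m-x}-m\log\frac m{m-1}.$$
The last expression is increasing in $x$, negative at $0$ and positive at $1$. So for some $x_0\in(0,1)$, the function $\Delta$ is concave on $[0,x_0]$ and convex on $[x_0,m]$. On the second interval it lies above its tangent at $1$, and is therefore nonnegative. On the first it is nonnegative because it is nonnegative at both endpoints.

**Step 6: Optimality.** Let $p$ be atomless, and choose $U:\mathcal S\to[0,1]$ that is uniform under $p$.

*Threshold rule.* Fix $\tau\in(0,1)$. Select the sample with the largest $U(X_i)$ if that value exceeds $\tau$, and select uniformly otherwise. The mean cost is $(1-\tau^m)\log m$. The output law $q^\tau$ has density $\tau^{m-1}$ on $\{U\le\tau\}$ and $mU^{m-1}$ on $\{U>\tau\}$. Substituting $v=U^m$,
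$$D_{\rm KL}(q^\tau\|p)=\frac{m-1}m\tau^m\log\tau^m+\int_{\tau^m}^1\Big(\log m+\frac{m-1}m\log v\Big)dv=\kappa_m(1-\tau^m)\log m.\tag{11}$$
The ratio of divergence to cost is exactly $\kappa_m$.

*Avoidance rule.* Take a set $A$ with $p(A)=t$. Select uniformly among the samples outside $A$, or among all samples if there are none. The output density is constant on $A$ and on its complement, and $q_w(A)=t^m$. As $t\to0$,
$$D_{\rm KL}(q_w\|p)=t+o(t),\qquad C(w)=mt\log\frac m{m-1}+O(t^2).$$
The ratio tends to $\lambda_m$.

The two rules are almost sure limits, as $n\to\infty$, of the proportional rules with $W=e^{n(U-\tau)_+}$ and $W=e^{-n\mathbf 1_A}$, respectively. Hence neither constant can be improved. $\square$

### B.3 Proof of Theorem 3.5

The outer inclusion is the upper bound of Theorem 3.4.

**Inner inclusion.** Let $q\in\mathcal B_m\cap\mathcal P(\kappa_m\delta)$. By Proposition 3.3, it suffices to show that $\rho^{\rm fun}_m(V)\le\mathbb E_qV$ for every bounded $V$. Both sides are $1$-Lipschitz in the supremum norm, so we may assume that $V$ takes finitely many values.

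Let $A_1,\dots,A_n$ be the level sets of $V$ with positive $p$-probability, and let $p_0=\min_jp(A_j)$. The other level sets are also $q$-null. Fix $\varepsilon\in(0,1)$ and set $q_\varepsilon=(1-\varepsilon)q+\varepsilon p$. For a function $h$ equal to $h_j$ on $A_j$, define
$$\Psi(h)=\mathbb E_{q_\varepsilon}h-\mathbb E\log\sum_{i=1}^me^{h(X_i)}.$$
Since $q$ is selectable, $\mathbb E_qh\le\mathbb E\max_ih(X_i)$. Therefore
$$\Psi(h)\le-\varepsilon\,\mathbb E\big[\max_ih(X_i)-h(X_1)\big]\le-\varepsilon p_0^2\big(\max_jh_j-\min_jh_j\big).$$
The last step restricts to the event that $X_1$ lies in a minimizing cell and $X_2$ lies in a maximizing cell. The function $\Psi$ is smooth and unchanged when a constant is added to $h$. By the displayed bound, it attains its maximum.

Let $w$ be the proportional rule with $W=e^h$ for a maximizer $h$. The equations $\partial\Psi/\partial h_j=0$ read $q_w(A_j)=q_\varepsilon(A_j)$. The density of $q_w$ is constant on each $A_j$, so data processing and convexity give
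$$D_{\rm KL}(q_w\|p)=\sum_jq_\varepsilon(A_j)\log\frac{q_\varepsilon(A_j)}{p(A_j)}\le D_{\rm KL}(q_\varepsilon\|p)\le\kappa_m\delta.$$
By Theorem 3.4, $C(w)\le\delta$. Hence $\rho^{\rm fun}_m(V)\le\mathbb E_{q_w}V=\mathbb E_{q_\varepsilon}V$. Letting $\varepsilon\to0$ proves the inclusion.

**Optimality.** Any rule with output law $q^\tau$ satisfies
$$\mathbb E\sum_iw_i\,(U(X_i)-\tau)_+=\mathbb E\max_i(U(X_i)-\tau)_+.$$
When the maximum is positive, the maximizing index is almost surely unique, and the rule must select it. Thus every such rule has
$$c(w(X))=\log m\quad\text{with probability at least }1-\tau^m.\tag{12}$$
Given $\kappa'>\kappa_m$, choose $\tau$ with $\delta<(1-\tau^m)\log m\le\kappa'\delta/\kappa_m$. This is possible because $\delta<\log m$. By (11), $q^\tau\in\mathcal B_m\cap\mathcal P(\kappa'\delta)$. By (12), $q^\tau\notin\mathcal U^{\rm fun}_m$.

For the outer constant, take the avoidance rule and set $\delta=C(w)$. Its output belongs to $\mathcal U^{\rm fun}_m$ and has divergence $(\lambda_m+o(1))\delta$ as $t\to0$. $\square$

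### B.4 Proof of Theorem 3.6

Both operators preserve measurability, since the suprema may be taken over rational $\beta$. By Proposition 3.3, they are monotone $\gamma$-contractions.

Let $\mathcal T^\pi_P$ be the ordinary soft Bellman operator of a kernel $P$, with fixed point $Q^\pi_P$. If $P$ takes values in $\mathcal U^{\rm fun}_m$, then $\mathcal T^\pi_{\rm fun}\le\mathcal T^\pi_P$. Iterating gives $Q^\pi_{\rm fun}\le Q^\pi_P$. Equality holds for the measurable kernel of minimizers constructed in Appendix B.1 with $V=V^\pi_{\rm fun}$. The same argument applies to the accurate operator, so
$$V^\pi_{\rm fun}=V^\pi_{\mathcal U^{\rm fun}_m},\qquad V^\pi_{\rm acc}=V^\pi_{\mathcal U^{\rm acc}_m}.$$
Part 1 follows from Theorem 3.5 and the inclusion $\mathcal U^{\rm acc}_m\subseteq\mathcal U^{\rm fun}_m$.

For Part 2, define the operator using $V(s')=\max_\nu\{\mathbb E_{a'\sim\nu}Q(s',a')+\alpha\mathcal H(\nu)\}$. It is again a contraction, with fixed point $\hat Q$. Let $\hat\pi$ be the softmax policy of $\hat Q/\alpha$, or a greedy policy if $\alpha=0$. Then $\mathcal T^\pi_{\rm fun}\hat Q\le\hat Q=\mathcal T^{\hat\pi}_{\rm fun}\hat Q$ for every $\pi$. Hence $Q^\pi_{\rm fun}\le\hat Q=Q^{\hat\pi}_{\rm fun}$, and so $V^\pi_{\rm fun}\le V^{\hat\pi}_{\rm fun}$. By Part 1,
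$$V^{\hat\pi}_{\mathcal U^{\rm in}}\ge V^{\hat\pi}_{\rm fun}\ge V^\pi_{\rm fun}\ge V^\pi_{\mathcal U^{\rm out}}\ge V^\pi_{\mathcal P(\delta)}\quad\text{for every }\pi.$$

For Part 3, fix $(s,a)$ and let $q=P_{s,a}$. Run rejection sampling on $X_1,\dots,X_{m-1}$ with acceptance probability $(dq/dp)/\Lambda$, and return $X_m$ if all are rejected. This is a selection rule with output law
$$q'=(1-\varepsilon)q+\varepsilon p,\qquad\varepsilon=(1-1/\Lambda)^{m-1}.$$
By convexity, $q'\in\mathcal B_m\cap\mathcal P(\kappa_m\delta)$. Theorem 3.5 then gives $\rho^{\rm fun}_m(V)\le\mathbb E_qV+\varepsilon V_{\max}$ whenever $0\le V\le V_{\max}$. Thus
$$Q^\pi_{\rm fun}\le\mathcal T^\pi_PQ^\pi_{\rm fun}+\gamma\varepsilon V_{\max}.$$
Iterating this inequality and averaging over $\pi$ completes the proof. $\square$

### B.5 Proof of Theorem 4.1

**Part 1.** By (11), $q^\tau\in\mathcal B_m\cap\mathcal P(\eta)$ for $\tau$ close to $1$. By (12) and $\delta<\log m$, no $q^\tau$ belongs to $\mathcal U^{\rm acc}_m$.

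**Part 2, lower bound.** A weight vector on $M$ samples has cost $\frac1M\sum_i\phi(Mw_i)$. If this is at most $\delta$, then $\phi(Mw_i)\le M\delta$ for each $i$. By (1) and Jensen's inequality, every $q\in\mathcal U^{\rm acc}_M$ satisfies $\phi(dq/dp)\le M\delta$ almost everywhere.

Choose $\tau$ with $(1-\tau^m)\log m=\delta$. Then $q^\tau\in\mathcal U^{\rm fun}_m$, and the density of $(p+q^\tau)/2$ has essential supremum $(m+1)/2$. Hence $M^\star\delta\ge\phi((m+1)/2)$. The function
$$\frac{\phi(1+y)}{y^2}=\int_0^1\frac{1-u}{1+uy}\,du$$
is decreasing in $y>0$. It follows that $\phi((m+1)/2)\ge\phi(m)/4=\kappa_m m\log m/4$.

**Part 2, upper bound.** Let $k=\lceil(\log m)/\delta\rceil$ and $M=km$. Fix a bounded $V$, and let $w=w^{\beta^\star}$ be the optimal functional rule from Appendix B.1.

Split the $M$ samples into $k$ blocks of size $m$. Let $c_j$ be the cost of $w$ on block $j$. Let $\Gamma_j$ be the uniform average of $V$ on that block minus its $w$-weighted average. Comparing with uniform weights in (4) shows that $\Gamma_j\ge0$. Moreover,
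$$\mathbb Ec_j\le\delta,\qquad\mathbb E\Gamma_j=\mathbb E_pV-\rho^{\rm fun}_m(V).$$

Choosing a block uniformly and then applying $w$ is a rule on $M$ samples with cost $\bar c=\frac1k\sum_jc_j$. Mix this rule with uniform selection, giving it weight $\theta=\min\{1,\delta/\bar c\}$, with $\theta=1$ if $\bar c=0$. By convexity, the mixed rule has cost at most $\delta$ on every batch. By symmetry of the blocks,
$$\mathbb E_pV-\rho^{\rm acc}_M(V)\ge\mathbb E[\theta\,\Gamma_1].$$
The inequality $\delta/x+x/(4\delta)\ge1$ gives $\theta\ge1-\bar c/(4\delta)$. Given the first block, the conditional mean of $\bar c$ is at most $(\log m)/k+\delta\le2\delta$. So the conditional mean of $\theta$ is at least $1/2$. Since $\Gamma_1\ge0$, we obtain $\mathbb E[\theta\,\Gamma_1]\ge\frac12\mathbb E\Gamma_1$, which is (3). $\square$

### B.6 Proof of Proposition A.1

By (5), each $f_k$ is concave and $(\log m)$-Lipschitz. Since $f_k(\beta)\le V_{\max}-\beta\delta$ and $f_k(0)\ge0$, the maximizer $\beta^\star$ of $\mathbb Ef_k$ lies in $[0,B]$.

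Let $g_{k,0}=g_{k-1},\dots,g_{k,N}=g_k$ be the iterates on batch $k$. Each step moves by at most $\eta\log m$, so
$$|f_k(g_k)-f_k(g_{k,j})|\le\eta N\log^2m\quad\text{for all }j.\tag{13}$$
The point $g_{k-1}$ is independent of batch $k$. Hence $\mathbb Ef_k(g_k)\le\rho^{\rm fun}_m(V)+\eta N\log^2m$.

For the other direction, we use the argument of Zinkevich (2003). Concavity and nonexpansiveness of the projection give
$$f_k(\beta^\star)-f_k(g_{k,j})\le\frac{(g_{k,j}-\beta^\star)^2-(g_{k,j+1}-\beta^\star)^2}{2\eta}+\frac{\eta\log^2m}2.$$
Sum over all $nN$ steps, apply (13), and take expectations. This gives
$$\mathbb E\,\frac1n\sum_kf_k(g_k)\ge\rho^{\rm fun}_m(V)-\frac{B^2}{2\eta nN}-\frac32\eta N\log^2m.$$
With the stated step size, the error in either direction is at most $2B(\log m)/\sqrt n$. $\square$
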